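# Sharp reliability bounds for the rolling max-mean method in distributionally robust optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Cui and Chen approximate a distributionally robust optimization (DRO) problem by minimizing the largest of $m$ group means, and find the method reliable in rolling-window experiments. We ask how often the mean loss of the next group can exceed the computed optimal value by more than $\epsilon$. For bounded Lipschitz losses that are convex on a compact convex subset of $\mathbb R^s$, we prove that this happens in $O(\epsilon^{-(s+1)/2})$ of any $m$ consecutive periods if $s\ge2$, and in $O(\epsilon^{-1}\log(1/\epsilon))$ of them if $s=1$. These bounds hold for every sequence of samples. The exponent becomes $(s+2)/2$ for weakly convex losses and $s+1$ without any convexity. On the Euclidean ball the resulting failure frequencies are sharp up to constants depending on $s$, even for stationary groups. For convex losses, $s\ge 2$, and samples that are i.i.d. under sublinear expectation, we also determine the worst-case order of the gap between the long-run average loss and the DRO value. This order is smallest when a window of $N$ samples is split into about $(N/\log N)^{(s+1)/(s+5)}$ groups.

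**Keywords** sublinear expectation, distributionally robust optimization, rolling window, scenario approach

**MSC(2020)** 90C15, 90C17, 52A27

## 1 Introduction

This paper concerns the out-of-sample behavior of a data-driven method for the DRO problem

$$v^*:=\min_{u\in U}\max_{P\in\mathcal P}E_P(\ell(u;\xi)),\tag{1.1}$$

where $U\subset\mathbb R^s$, $\mathcal P$ is a nonempty weakly compact set of distributions on a compact subset $\Xi$ of a Euclidean space, and $\ell:U\times\Xi\to\mathbb R$ is continuous. The following assumption is in force throughout. Its numerical constants are a choice of scale.

**Assumption 1.1.** *(a) $U$ is a nonempty compact convex subset of the closed unit ball $\mathbb B$.*

*(b) For every $\xi\in\Xi$, the function $\ell(\cdot;\xi)$ is $1$-Lipschitz and takes values in $[-1,1]$.*

The inner maximum in (1.1) is a sublinear expectation in the sense of Peng [13]. Cui and Chen [4] replace it by the max-mean estimator of Jin and Peng [8]. The samples $\xi^1,\xi^2,\dots$ are cut into consecutive groups of size $n$, with group means

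$$f_t(u):=\frac1n\sum_{i=1}^n\ell(u;\xi^{i+(t-1)n}),\qquad t=1,2,\dots,\tag{1.2}$$

and the largest of $m$ group means is minimized. We study the rolling form of this method. In period $t>m$ one solves

$$v_t:=\min_{u\in U}\max_{t-m\le k<t}f_k(u),\tag{1.3}$$

takes any minimizer $u_t$, and then incurs the loss $f_t(u_t)$. This is the design of the portfolio experiment with $(m,n)=(6,5)$ in [4, Section 6.1].

The experiments in [4] suggest that grouping makes the decisions more reliable, but the existing theory does not explain this. The convergence result [4, Theorem 3.8] holds with capacity one, and an event of capacity one may have probability zero under the law that generates the data (see [14]). The error bounds of [6] concern a fixed decision. Neither controls the realized loss $f_t(u_t)$.

We call period $t$ an **$\epsilon$-failure** if

$$f_t(u_t)>v_t+\epsilon,\tag{1.4}$$

and ask how frequent such periods can be. Some margin $\epsilon>0$ is necessary, since a strictly increasing sequence of constant losses exceeds $v_t$ in every period.

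For classical i.i.d. samples and convex losses, (1.3) is a scenario program. With a suitable tie-breaking rule, its failure probability is at most $(s+1)/(m+1)$ by the work of Calafiore and Campi [2]; see [3] for sharp tail bounds. That argument permutes the groups, which is not possible when their distributions vary. Lauer has studied margins [9] and dependent scenarios [10], with violations measured under the marginal distribution rather than on the next observation.

The closest deterministic results count the cuts made by cutting-plane methods. Mutapcic and Boyd [11] use a packing argument. For dual dynamic programming with state dimension $d$, Zhang and Sun [15] obtain the upper exponent $d$ and, in the convex case, the lower exponent $d/2-1$. Those methods keep all their cuts. In (1.3) old groups expire, so $v_t$ can rise and fall repeatedly. Packing the points $(u_t,v_t)$ gives the exponent $s+1$, and using convexity improves it to $(s+2)/2$. Our main task is to remove a further $1/2$ by exploiting the optimality of $u_t$.

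We call the loss *convex* if every $\ell(\cdot;\xi)$ is convex, and *weakly convex* if every $\ell(\cdot;\xi)+\frac12\|\cdot\|^2$ is convex. After scaling, the latter class contains smooth losses such as the neural network loss in [4, Section 6.2]. For $0<\epsilon\le1/2$, put

$$\Lambda(\epsilon):=\begin{cases}\epsilon^{-(s+1)}&\text{for general losses},\\ \epsilon^{-(s+2)/2}&\text{for weakly convex losses},\\ \epsilon^{-(s+1)/2}&\text{for convex losses and }s\ge2,\\ \epsilon^{-1}\log(1/\epsilon)&\text{for convex losses and }s=1.\end{cases}\tag{1.5}$$

Our results, with constants depending only on $s$, are the following.

(i) Along every sequence of samples, any $m$ consecutive periods contain $O(\Lambda(\epsilon))$ $\epsilon$-failures (Theorem 3.6).

(ii) For $U=\mathbb B$ and each class of losses, the worst-case frequency of $\epsilon$-failures has order $\min\{1,\Lambda(\epsilon)/m\}$. So does the worst-case failure probability for stationary groups (Theorem 4.3 and Corollary 4.4).

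(iii) For convex losses and $s\ge2$, the worst-case gap between the long-run average loss and $v^*$ has order $\min\{1,m^{-2/(s+1)}+\sqrt{(\log m)/n}\}$. The upper bound holds quasi-surely (Theorem 5.1). This yields an order-optimal choice of $m$ and $n$ (Corollary 5.2).

Section 2 describes the sampling model and proves a counting lemma. Sections 3, 4 and 5 establish (i), (ii) and (iii), and Section 6 concludes.

**Notations:** The letters $C$ and $c$ denote positive constants that may change from line to line and depend only on $s$ unless stated otherwise. The norm $\|\cdot\|$ is Euclidean, $\mathbb B$ is the unit ball of the space at hand, and $[u]_k$ is the $k$-th coordinate of $u$. We write $(a)_+=\max(a,0)$ and $(a)_-=(-a)_+$. The volume and polar of a set $D$ are $|D|$ and $D^\circ$, and $h^*$ is the convex conjugate of $h$. Whenever indices $i<j$ are under consideration, $\Delta x:=x_j-x_i$ for any sequence $(x_t)$.

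## 2 Preliminaries

### 2.1 Sublinear expectation and capacity

Let $\mathfrak P$ be the set of laws on $\Xi^{\mathbb N}$ under which the conditional distribution of each $\xi^i$, given its predecessors, belongs to $\mathcal P$ almost surely. The functional $\sup_{\mathbb P\in\mathfrak P}E_{\mathbb P}$ is the canonical model of samples that are i.i.d. under the sublinear expectation $\max_{P\in\mathcal P}E_P$; see [7, 13]. Its capacity is $\sup_{\mathbb P\in\mathfrak P}\mathbb P(\cdot)$. A statement holds *quasi-surely* if it holds almost surely under every $\mathbb P\in\mathfrak P$. This model is needed only in Section 5.

### 2.2 A counting lemma

We use the classical lower bound on the Mahler volume.

**Proposition 2.1.** (See [1, Lemma 5].) *For each $k\ge1$ there is $c_k>0$ such that $|D|\,|D^\circ|\ge c_k$ for every convex body $D\subset\mathbb R^k$ with the origin in its interior.*

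The next proof pairs a cap with a dual cap through Proposition 2.1. This idea is taken from the work of Arya, da Fonseca and Mount [1] on polytope approximation, and we claim no novelty for the first estimate.

**Lemma 2.2.** *Let $k\ge0$, $R\ge1$ and $0<\epsilon\le1$. Suppose that $(y_t,w_t,\pi_t)\in\mathbb R^k\times\mathbb R\times\mathbb R^k$, $t=1,\dots,M$, satisfy $\|y_t\|,|w_t|,\|\pi_t\|\le R$ and*

$$\Delta w\ge\langle\pi_i,\Delta y\rangle+\epsilon\qquad\text{for all }i<j.\tag{2.1}$$

*Then $M\le C\epsilon^{-(k+2)/2}$. If $k\ge1$ and the points $(y_t,w_t)$ can be covered by $K$ sets of diameter at most $R\sqrt\epsilon$, then*

$$M^2\le CK\epsilon^{-(k+3)/2}.\tag{2.2}$$

*Here the constants depend only on $k$ and $R$.*

*Proof.* The case $k=0$ is immediate. For $k\ge1$ one can always take $K\le C\epsilon^{-(k+1)/2}$, so it suffices to prove (2.2). Define

$$l_0:=-R,\qquad l_t(y):=w_t+\epsilon+\langle\pi_t,y-y_t\rangle,\qquad h_t(y):=\tfrac12\|y\|^2+\max_{0\le i\le t}l_i(y).$$

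Fix $t\ge1$. The function $\lambda(y):=l_t(y)+\frac12\|y\|^2-\frac12\|y-y_t\|^2$ is affine, and $h_t\ge\max(h_{t-1},\lambda)$. The difference

$$\phi(y):=h_{t-1}(y)-\lambda(y)=\tfrac12\|y-y_t\|^2+\max_{0\le i<t}l_i(y)-l_t(y)$$

is $1$-strongly convex, and $\phi(y_t)\le-\epsilon$ by (2.1). Let $z$ be its minimizer, and put $d:=-\phi(z)\ge\epsilon$ and $D:=\{\phi\le0\}$. Since $\phi(y)\ge\frac12\|y-y_t\|^2-R-l_t(y)$, we have $D\subset C\mathbb B$, so $\phi$ is $C$-Lipschitz on $D$. Together with strong convexity, this gives

$$cd\,\mathbb B\subset D-z\subset\sqrt{2d}\,\mathbb B.\tag{2.3}$$

Consider first the set

$$X_t:=\Big\{(y,w):\ y\in y_t+\frac{\epsilon}{2d}(D-y_t),\ \ \lambda(y)-\frac\epsilon2<w<\lambda(y)\Big\}.$$

For $(y,w)\in X_t$, convexity gives $\phi(y)\le-\epsilon/2$, and hence $h_{t-1}(y)<w<h_t(y)$. Thus $X_1,\dots,X_M$ are disjoint. By (2.3) we also have $\|y-y_t\|\le\sqrt{2\epsilon}$, so $X_t$ lies within distance $C\sqrt\epsilon$ of $(y_t,w_t+\frac12\|y_t\|^2)$. Therefore

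$$|X_t|=\frac\epsilon2\Big(\frac{\epsilon}{2d}\Big)^k|D|,\qquad\sum_t|X_t|\le CK\epsilon^{(k+1)/2}.\tag{2.4}$$

Next let $\zeta\in\frac d2(D-z)^\circ$. We claim that $\langle\zeta,y-z\rangle-(\phi(y))_+\le d/2$ for all $y$. This is clear for $y\in D$. Otherwise $y=z+\tau(y'-z)$ with $y'\in\partial D$ and $\tau>1$. Then $\phi(y)\ge(\tau-1)d$ and $\langle\zeta,y-z\rangle\le\tau d/2$, which proves the claim. Since $h_t\ge\lambda+(\phi)_+$, the vector $\zeta':=\nabla\lambda+\zeta$ satisfies

$$h_t^*(\zeta')\le\langle\zeta',z\rangle-\lambda(z)+\frac d2\le h_{t-1}^*(\zeta')-\frac d2.$$

By (2.3), all these $\zeta'$ lie in a ball $C_0\mathbb B$, where $C_0$ depends only on $k$ and $R$. On this ball the functions $h_t^*$ are uniformly bounded and nonincreasing in $t$. Hence

$$J_t:=\int_{C_0\mathbb B}(h_{t-1}^*-h_t^*)\ge\Big(\frac d2\Big)^{k+1}|(D-z)^\circ|,\qquad\sum_tJ_t\le C.\tag{2.5}$$

Proposition 2.1 now yields $|X_t|J_t\ge c\epsilon^{k+1}d\ge c\epsilon^{k+2}$. By the Cauchy–Schwarz inequality, (2.4) and (2.5),

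$$cM^2\epsilon^{k+2}\le\Big(\sum_t|X_t|\Big)\Big(\sum_tJ_t\Big)\le CK\epsilon^{(k+1)/2}.$$

This is (2.2). □

## 3 Reliability of the rolling problem (1.3)

### 3.1 Reformulation via chains

For convex losses, all the information that we need from (1.3) is contained in three inequalities.

**Definition 3.1.** A finite sequence $(u_t,v_t,p_t,b_t)\in\mathbb R^s\times\mathbb R\times\mathbb R^s\times\mathbb R^s$ is an *$\epsilon$-chain* if, for all $i<j$,

$$\Delta v\ge\langle p_i,\Delta u\rangle+\epsilon,\tag{3.1}$$

$$\Delta v\ge\langle b_i,\Delta u\rangle,\tag{3.2}$$

$$\Delta v>0\ \Longrightarrow\ \langle b_j,\Delta u\rangle\le0.\tag{3.3}$$

A subsequence of an $\epsilon$-chain is an $\epsilon'$-chain for every $0<\epsilon'\le\epsilon$.

**Lemma 3.2.** *Let the loss be convex. To the $\epsilon$-failures $t$ among any $m$ consecutive periods one can assign vectors $p_t,b_t$ of norm at most $2$ so that $(u_t,v_t,p_t,b_t)$ is an $\epsilon$-chain.*

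*Proof.* Extend each $f_k$ to $\mathbb R^s$ by

$$u\mapsto\min_{u'\in U}\{f_k(u')+\|u-u'\|\}+\operatorname{dist}(u,U).$$

The extension is convex and $2$-Lipschitz, and it does not increase when $u$ is projected onto $U$. Hence $u_t$ minimizes the objective of (1.3) over all of $\mathbb R^s$.

Let the periods be $\tau+1,\dots,\tau+m$. Each of their windows contains the group $\tau$, so the objective in period $t$ is $\max(G_t,H_t)$, where

$$G_t:=\max_{t-m\le k\le\tau}f_k,\qquad H_t:=\max_{\tau\le k<t}f_k.$$

As $t$ increases, $G_t$ decreases and $H_t$ increases. Thus, for periods $i<j$ in this range,

$$f_i(u_j)\le v_j,\qquad H_i(u_j)\le v_j,\qquad G_j(u_i)\le v_i.\tag{3.4}$$

Choose $p_t\in\partial f_t(u_t)$. Then (1.4) and the first inequality in (3.4) give (3.1).

It remains to choose $b_t$ so that (3.2) holds for $i=t$ and (3.3) holds for $j=t$. By the subdifferential rule for a maximum, one of three cases occurs.

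*Case 1: $H_t(u_t)=v_t$ and $0\in\partial H_t(u_t)$.* By (3.4), $v_j\ge v_t$ for $j>t$. We take $b_t=0$.

*Case 2: $G_t(u_t)=v_t$ and $0\in\partial G_t(u_t)$.* By (3.4), $v_i\ge v_t$ for $i<t$, so (3.3) is vacuous. We take $b_t=p_t$.

*Case 3: $G_t(u_t)=H_t(u_t)=v_t$, and $b=-\theta a$ for some $a\in\partial G_t(u_t)$, $b\in\partial H_t(u_t)$ and $\theta>0$.* We take $b_t=b$. The second inequality in (3.4) gives (3.2). The third gives $v_t-v_i\le\langle a,u_t-u_i\rangle$ for $i<t$, which implies (3.3). □

### 3.2 Length of a chain

Fix $\kappa:=1/(4\sqrt s)$, and let $0<\epsilon\le1$ in this subsection. When $p_t$ and $b_t$ lie on opposite sides of a fixed slab, one dimension can be eliminated.

**Lemma 3.3.** *Consider an $\epsilon$-chain of length $M$ with $\|u_t\|,|v_t|,\|p_t\|,\|b_t\|\le3$. Suppose that some unit vector $\nu$ satisfies $\langle p_t,\nu\rangle\le-\kappa$ and $\langle b_t,\nu\rangle\ge-\kappa/2$ for all $t$. Then $M\le C\epsilon^{-(s+1)/2}$. If $s\ge2$ and the points $(u_t,v_t)$ can be covered by $K$ sets of diameter at most $\sqrt\epsilon$, then $M^2\le CK\epsilon^{-(s+2)/2}$.*

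*Proof.* Put $\theta_t:=(\langle b_t,\nu\rangle+\kappa)/\langle b_t-p_t,\nu\rangle\in[\kappa/12,1]$. Then $\theta_tp_t+(1-\theta_t)b_t=-\kappa\nu+\pi_t$ with $\pi_t\perp\nu$. Let $y_t$ be the projection of $u_t$ onto $\nu^\perp$, and let $w_t:=v_t+\kappa\langle\nu,u_t\rangle$. Averaging (3.1) and (3.2) with weights $\theta_i$ and $1-\theta_i$ gives

$$\Delta w\ge\langle\pi_i,\Delta y\rangle+\kappa\epsilon/12.$$

Apply Lemma 2.2 with $k=s-1$ and with $R$ depending only on $s$. □

When $b_t$ is not small, (3.2) and (3.3) confine the chain to few boxes. The proof projects onto an outer sphere, as in Dudley's approximation of convex bodies [5], and uses a potential that controls the movements of $v_t$ in both directions.

**Lemma 3.4.** *Consider an $\epsilon$-chain with $\|u_t\|,|v_t|\le1$ and $\kappa/2\le\|b_t\|\le1$, and put $q_t:=-b_t/\|b_t\|$. For every $\sigma\in(0,1]$, the chain can be partitioned into at most $C\sigma^{-(s+1)}$ subsequences such that, for $i<j$ in the same subsequence,*

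$$\|\Delta u\|,\ \|\Delta q\|\le\sigma,\qquad|\Delta v|,\ |\langle q_i,\Delta u\rangle|,\ |\langle q_j,\Delta u\rangle|\le\sigma^2.\tag{3.5}$$

*Proof.* It suffices to obtain (3.5) with right-hand sides $C\sigma$ and $C\sigma^2$, since $\sigma$ can then be reduced by a constant factor.

Choose $\mu_t>0$ so that $o_t:=u_t+\mu_tb_t$ has norm $2$. Then $\mu_t\in[1,6/\kappa]$, and $u_t-o_t$ is a positive multiple of $q_t$ of length at least $1$. Partition the indices into at most $C\sigma^{-(s-1)}$ classes, each with a point $o$ of norm $2$ and a number $\mu\in[4/5,6/\kappa]$ such that

$$\|o_t-o\|\le\sigma,\qquad\tfrac98\mu\le\mu_t\le\tfrac54\mu.$$

Within a class, put $\psi_t:=\frac12\|u_t-o\|^2$. For $i<j$ and $d:=\|\Delta u\|$,

$$\Delta\psi=\langle u_i-o,\Delta u\rangle+\tfrac12d^2=\langle u_j-o,\Delta u\rangle-\tfrac12d^2.\tag{3.6}$$

Since $u_t-o_t=-\mu_tb_t$, conditions (3.2) and (3.3) give, respectively,

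$$\Delta\psi\ge-\mu_i\Delta v+\tfrac12d^2-\sigma d,\tag{3.7}$$

$$\Delta\psi\ge-\tfrac12d^2-\sigma d\qquad\text{if }\Delta v>0.\tag{3.8}$$

Define $W_t:=\psi_t+\mu v_t$. If $\Delta v\le0$, we use (3.7) and $\mu_i-\mu\ge\mu/8$. If $\Delta v>0$, we average (3.7) and (3.8) with weights $2/3$ and $1/3$, and use $\mu-\frac23\mu_i\ge\mu/6$. In both cases,

$$\Delta W\ge\tfrac1{10}|\Delta v|+\tfrac16d^2-\sigma d.\tag{3.9}$$

As $|W_t|\le C$, each class splits into at most $C\sigma^{-2}$ subsequences on which $|\Delta W|\le\sigma^2$. There (3.9) yields $d\le7\sigma$ and $|\Delta v|\le80\sigma^2$, so $|\Delta\psi|\le C\sigma^2$. By (3.6), $|\langle u_t-o_t,\Delta u\rangle|\le C\sigma^2$ for $t=i,j$, and hence $|\langle q_t,\Delta u\rangle|\le C\sigma^2$. Finally, $x\mapsto x/\|x\|$ is $1$-Lipschitz on $\{\|x\|\ge1\}$, so $\|\Delta q\|\le d+2\sigma\le9\sigma$. □

We now combine the two lemmas according to the distance from $p_t$ to the line spanned by $b_t$.

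**Proposition 3.5.** *An $\epsilon$-chain with $\|u_t\|,|v_t|\le1$ and $\frac12<\max(\|p_t\|,\|b_t\|)\le1$ has length at most $C\epsilon^{-(s+1)/2}$.*

*Proof.* *Step 1: small $b_t$.* If $\|b_t\|<\kappa/2$, then $\|p_t\|>1/2$, so $\langle p_t,\nu\rangle\le-\kappa$ for one of the $2s$ signed coordinate vectors $\nu$. By Lemma 3.3 there are at most $C\epsilon^{-(s+1)/2}$ such indices. We discard them, so that Lemma 3.4 applies, and put $\rho_t:=\operatorname{dist}(p_t,\mathbb Rq_t)\le1$.

*Step 2: nearly parallel vectors.* Apply Lemma 3.4 with $\sigma=\sqrt\epsilon/2$ to the indices with $\rho_t\le\sqrt\epsilon/2$. If two indices $i<j$ lay in the same subsequence, (3.1) and (3.5) would give

$$\epsilon\le|\Delta v|+|\langle q_i,\Delta u\rangle|+\rho_i\|\Delta u\|\le3\epsilon/4.$$

So there are at most $C\epsilon^{-(s+1)/2}$ such indices. If $s=1$, then $\rho_t=0$ and the proof is complete. Assume now that $s\ge2$.

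*Step 3: rescaling.* Fix $\rho\in\{1,\frac12,\frac14,\dots\}$ with $\rho>\sqrt\epsilon/2$, and consider the indices with $\rho/2<\rho_t\le\rho$. Put $\eta:=\kappa^2/100$. Lemma 3.4 with $\sigma=\eta\rho$ splits these indices into at most $C\rho^{-(s+1)}$ subsequences.

Fix one subsequence and an index $t_0$ in it. Let $q:=q_{t_0}$, let $\Pi$ be the orthogonal projection onto $q^\perp$, and let $A:=\rho^2qq^\top+\rho\Pi$. Then

$$\tilde u_t:=A^{-1}(u_t-u_{t_0}),\qquad\tilde v_t:=\frac{v_t-v_{t_0}}{\rho^2},\qquad\tilde p_t:=\frac{Ap_t}{\rho^2},\qquad\tilde b_t:=\frac{Ab_t}{\rho^2}$$

form an $\tilde\epsilon$-chain with $\tilde\epsilon:=\epsilon/(4\rho^2)<1$. By (3.5), $\|\tilde u_t\|,|\tilde v_t|\le1$. Since $\|q_t-q\|\le\eta\rho$, the number $\|\Pi p_t\|$ differs from $\rho_t$ by at most $\eta\rho$, and

$$|\langle\tilde p_t,q\rangle|\le1,\qquad\tfrac14\le\|\Pi\tilde p_t\|\le2,\qquad-1\le\langle\tilde b_t,q\rangle\le-\tfrac\kappa4,\qquad\|\Pi\tilde b_t\|\le\eta.\tag{3.10}$$

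After a further split into $2(s-1)$ parts, we may assume that $\langle\tilde p_t,\nu\rangle\le-\kappa$ for a fixed unit vector $\nu\perp q$. Each part satisfies the hypotheses of Lemma 3.3.

*Step 4: a small cover of each part.* Write $\tilde u_t=x_tq+z_t\nu+y_t$ with $y_t\perp q,\nu$. Use (3.2) if $\Delta\tilde v\le0$ and (3.3) if $\Delta\tilde v>0$. In view of (3.10) and $4\eta/\kappa=\kappa/25$, we obtain

$$\Delta x\ge(\Delta\tilde v)_--\frac{\kappa}{25}\big(|\Delta z|+\|\Delta y\|\big).$$

This bounds both $(\Delta x)_-$ and $(\Delta\tilde v)_-$. Since $|a|=a+2(a)_-$, it follows that

$$S:=|\Delta x|+|\Delta\tilde v|\le3\Delta x+\Delta\tilde v+\frac{4\kappa}{25}\big(|\Delta z|+\|\Delta y\|\big).\tag{3.11}$$

Moreover, (3.1), (3.10) and $\langle\tilde p_i,\nu\rangle\le-\kappa$ give $\kappa(\Delta z)_-\le S+2\|\Delta y\|$. Hence

$$\kappa|\Delta z|\le\kappa\Delta z+2S+4\|\Delta y\|.\tag{3.12}$$

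Put $Z_t:=9x_t+3\tilde v_t+\kappa z_t$. Adding three times (3.11) to (3.12) yields

$$|\Delta x|+|\Delta\tilde v|+\frac\kappa2|\Delta z|\le\Delta Z+5\|\Delta y\|.$$

Thus $(\tilde u_t,\tilde v_t)$ is a $C$-Lipschitz function of $(Z_t,y_t)$, which has norm at most $C$ and lies in a space of dimension $s-1$. We may therefore take $K\le C\tilde\epsilon^{-(s-1)/2}$ in Lemma 3.3. So the part has length at most $C\tilde\epsilon^{-(2s+1)/4}$.

*Step 5: summation.* The number of indices with $\rho/2<\rho_t\le\rho$ is at most

$$C\rho^{-(s+1)}(\rho^2/\epsilon)^{(2s+1)/4}=C\rho^{-1/2}\epsilon^{-(2s+1)/4}.$$

The sum over dyadic $\rho>\sqrt\epsilon/2$ is at most $C\epsilon^{-1/4}\epsilon^{-(2s+1)/4}=C\epsilon^{-(s+1)/2}$. □

### 3.3 Number of failures

**Theorem 3.6.** *Let Assumption 1.1 hold, let $m,n\ge1$ and $0<\epsilon\le1/2$, and let $\Lambda$ be given by (1.5) for the class of the loss. For every sequence of samples and every choice of minimizers in (1.3), any $m$ consecutive periods contain at most $C\Lambda(\epsilon)$ $\epsilon$-failures.*

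*Proof.* Any two failures $i<j$ among these periods satisfy $f_i(u_i)>v_i+\epsilon$ and $f_i(u_j)\le v_j$.

For a general loss this implies $\Delta v+\|\Delta u\|>\epsilon$. The points $(u_t,v_t)$ are therefore $\epsilon/2$-separated in $\mathbb B\times[-1,1]$, and there are at most $C\epsilon^{-(s+1)}$ of them.

For a weakly convex loss, $f_t+\frac12\|\cdot\|^2$ is convex and $2$-Lipschitz on $U$, so it has a subgradient $\pi_t$ at $u_t$ with $\|\pi_t\|\le2$. Then (2.1) holds with $y_t=u_t$ and $w_t=v_t+\frac12\|u_t\|^2$. Lemma 2.2 gives the bound $C\epsilon^{-(s+2)/2}$.

For a convex loss, take the chain from Lemma 3.2 and put $r_t:=\max(\|p_t\|,\|b_t\|)\le2$. Among the indices with $r_t\le\epsilon/4$, (3.1) gives $\Delta v\ge\epsilon/2$, so there are at most $C/\epsilon$ of them.

Every other index satisfies $r/2<r_t\le r$ for some $r\in\{2,1,\frac12,\dots\}$ with $r>\epsilon/4$. For fixed $r$, divide $[-1,1]$ into $2/r$ intervals of length $r$, and sort the indices by the interval containing $v_t$. Subtract its left endpoint from $v_t$, and divide $v_t,p_t,b_t$ by $r$. The result is an $\epsilon/(4r)$-chain to which Proposition 3.5 applies. The total number of failures is thus at most

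$$\frac C\epsilon+C\sum_r\frac1r\Big(\frac r\epsilon\Big)^{(s+1)/2}=\frac C\epsilon+C\epsilon^{-(s+1)/2}\sum_rr^{(s-1)/2}.$$

The last sum is at most $C$ if $s\ge2$, and at most $C\log(1/\epsilon)$ if $s=1$. □

## 4 Sharpness of the reliability bounds

In this section $U=\mathbb B$. We prescribe periodic sequences $(f_t)$ directly. Such a sequence has the form (1.2): let $\Xi$ be a finite set indexing its members, and repeat each index $n$ times. If $\mathcal P$ is the set of all distributions on $\Xi$, the point mass at this sample path belongs to $\mathfrak P$.

**Example 4.1.** Alternate runs of $m$ copies of $u\mapsto[u]_1$ with runs of $m$ copies of $u\mapsto-[u]_1$. In the first period of a run, $v_t=-1$ and $f_t(u_t)=1$. In the other periods the window contains both functions, so $[u_t]_1=0$ and $f_t(u_t)=0$. Thus the frequency of $\epsilon$-failures, for $\epsilon\le1/2$, and the long-run average loss both equal $1/m$. The DRO value is $v^*=0$.

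The next lemma forces the minimizers through prescribed points, whatever the tie-breaking rule.

**Lemma 4.2.** *Let $m\ge2s$ and $\eta,\delta>0$. Suppose that points $x_i\in\mathbb B$, levels $0\le w_1\le\dots\le w_M\le1$ and continuous functions $g_i$ satisfy*

$$g_i(x_i)=w_i+\eta,\qquad g_i(x_j)\le w_j\quad\text{for }i<j.\tag{4.1}$$

*Put $\delta_i:=3^{i-M}\delta$. Form a cycle consisting of $m$ zero functions followed, for $i=1,\dots,M$ in turn, by the $2s$ affine functions*

$$u\mapsto w_i+\delta_i(1\pm[u-x_i]_k),\qquad k=1,\dots,s,\tag{4.2}$$

*and then by $g_i$. Let $(f_t)$ repeat this cycle. In each period $t$ assigned to $g_j$, the unique minimizer of (1.3) is $x_j$, and $f_t(u_t)\ge v_t+\eta-\delta$.*

*Proof.* The window contains the functions (4.2) with $i=j$, whose maximum is $w_j+\delta_j(1+\|u-x_j\|_\infty)$. All its other members come earlier in the same cycle. Each is at most $w_j+\delta_j$ at $x_j$, by (4.1) and because $w_i+3\delta_i\le w_j+\delta_j$ for $i<j$. Hence $x_j$ is the unique minimizer and $v_t=w_j+\delta_j$. □

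**Theorem 4.3.** *Let $U=\mathbb B$, $m,n\ge1$ and $0<\epsilon\le1/2$. For each class in (1.5), there are a loss in that class satisfying Assumption 1.1 and a periodic sequence of samples such that, for every choice of minimizers, the $\epsilon$-failures have lower density at least $c\min\{1,\Lambda(\epsilon)/m\}$. In the convex case the loss can be taken affine in $u$.*

*Proof.* Example 4.1 suffices if $m<2s$ or $\epsilon>1/128$. Otherwise put $\eta:=8\epsilon\le1/16$. For each class we arrange (4.1) with $M\ge c\Lambda(\eta)$.

(a) *General losses.* Take an $\eta$-separated subset of $\mathbb B$ with at least $c\eta^{-s}$ points. List it once at each level $0,\eta,2\eta,\dots$ not exceeding $1$, and put $g_i(u):=w_i+\eta-\|u-x_i\|$. Separation gives (4.1) within a level, and $g_i\le w_i+\eta$ gives it across levels.

(b) *Weakly convex losses.* Do the same with a $\sqrt{2\eta}$-separated set of at least $c\eta^{-s/2}$ points and with $g_i(u):=w_i+\eta-\frac12\|u-x_i\|^2$.

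(c) *Convex losses, $s\ge2$.* We cut off spherical caps, as in the classical slow example for Kelley's method [12, Section 3.3], on a sequence of shrinking spheres. Take a $2\sqrt\eta$-separated set $Y$ of at least $c\eta^{-(s-1)/2}$ unit vectors. List $rY$ for $r=1,1-\eta,1-2\eta,\dots$ as long as $r\ge1/2$. Writing $x_i=r_iy_i$ with $y_i\in Y$, put

$$w_i:=0,\qquad g_i(u):=\langle y_i,u\rangle-r_i+\eta.$$

Let $i<j$. If $r_j=r_i$, then $\langle y_i,y_j\rangle\le1-2\eta$, so $g_i(x_j)\le\eta-2\eta r_i\le0$. If $r_j<r_i$, then $g_i(x_j)\le r_j-r_i+\eta\le0$.

(d) *Convex losses, $s=1$.* At each level $2l\eta\le1$, $l=0,1,\dots$, list the points $2^k\eta\le1$, $k=0,1,\dots$, in increasing order. Put $g_i(u):=w_i+2\eta-\eta u/x_i$. Within a level, (4.1) follows from $x_j\ge2x_i$. Across levels, it follows from $g_i(x_j)\le w_i+2\eta$.

Apply Lemma 4.2 with $\delta<\eta/2$, and divide all functions by $4$. Assumption 1.1 then holds and the loss belongs to the required class. At least $M$ of every $m+(2s+1)M$ periods are $\epsilon$-failures, which gives the stated density. □

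These results also settle the corresponding question for scenario programs with stationary data.

**Corollary 4.4.** *Let $U=\mathbb B$ and $0<\epsilon\le1/2$, and let $u_t$ be a fixed Borel function of the groups in the window. Fix a class in (1.5). The supremum of $\mathbb P(f_{m+1}(u_{m+1})>v_{m+1}+\epsilon)$, over losses in that class satisfying Assumption 1.1 and over stationary sequences of groups, lies between $c\min\{1,\Lambda(\epsilon)/m\}$ and $C\min\{1,\Lambda(\epsilon)/m\}$.*

*Proof.* By stationarity all periods have the same failure probability. Taking expectations in Theorem 3.6 gives the upper bound. For the lower bound, start the cycle of Theorem 4.3 at a uniformly random position. □

**Remark 4.5.** For convex losses and fixed $s\ge2$, guaranteeing a small failure probability $\beta$ for all stationary groups therefore takes $\Theta(\beta^{-1}\epsilon^{-(s+1)/2})$ groups. No mixing condition is needed for the upper bound. For classical i.i.d. groups, $(s+1)/\beta$ suffice [2].

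## 5 Gap between the realized loss of (1.3) and the value of (1.1)

Problem (1.3) does not involve $\mathcal P$. Its realized loss can nevertheless be compared with $v^*$ under every law in $\mathfrak P$. Put

$$L_T:=\frac1T\sum_{t=m+1}^{m+T}f_t(u_t).$$

**Theorem 5.1.** *Let $s\ge2$ and $m,n\ge1$.*

*(i) If Assumption 1.1 holds and the loss is convex, then quasi-surely, for every choice of minimizers,*

$$\limsup_{T\to\infty}L_T\le v^*+Cm^{-2/(s+1)}+\sqrt{\frac{2\log m}{n}}.$$

*(ii) There are an instance of (1.1) satisfying Assumption 1.1, with $U=\mathbb B$, finite $\Xi$ and affine loss, and a law $\mathbb P\in\mathfrak P$ with the following property. If each minimizer $u_t$ is a function of the past samples, then $\mathbb P$-almost surely*

$$\liminf_{T\to\infty}L_T\ge v^*+c\min\Big\{1,\ m^{-2/(s+1)}+\sqrt{\frac{\log m}{n}}\Big\}.$$

*Proof.* (i) The excess $(f_t(u_t)-v_t)_+$ is at most $2$. By Theorem 3.6, its sum over any $m$ consecutive periods is at most

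$$\int_0^2\min\{m,C\epsilon^{-(s+1)/2}\}\,d\epsilon\le Cm^{1-2/(s+1)}.\tag{5.1}$$

It remains to bound the average of $v_t$. Let $u^*$ solve (1.1), so that $v_t\le V_t:=\max_{t-m\le k<t}f_k(u^*)$. Fix $\mathbb P\in\mathfrak P$, and let $\mathcal F_t$ be generated by the first $t$ groups. Given the earlier samples, each $\ell(u^*;\xi^i)$ has conditional mean at most $v^*$. Hoeffding's lemma gives, for $\theta>0$ and $t-m\le k<t$,

$$E_{\mathbb P}\big(e^{\theta(f_k(u^*)-v^*)}\,\big|\,\mathcal F_{t-m-1}\big)\le e^{\theta^2/(2n)}.$$

Summing over $k$ and using Jensen's inequality, we get

$$E_{\mathbb P}(V_t\mid\mathcal F_{t-m-1})\le v^*+\inf_{\theta>0}\Big(\frac{\log m}{\theta}+\frac{\theta}{2n}\Big)=v^*+\sqrt{\frac{2\log m}{n}}.$$

Along each residue class of $t$ modulo $m$, the variables $V_t-E_{\mathbb P}(V_t\mid\mathcal F_{t-m-1})$ are bounded martingale differences, so their averages tend to zero almost surely. Together with (5.1), this proves (i).

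(ii) We give one instance for each term and take the worse of the two.

For the first term, Example 4.1 suffices if $m<2s$. Otherwise use Lemma 4.2 with construction (c) and $\eta=\frac1{16}m^{-2/(s+1)}$, so that $M\ge cm$. Let $\mathcal P$ consist of all distributions on $\Xi$, and let $\mathbb P$ be the point mass at the periodic path. Before division by $4$, every function in the cycle is at most $3\delta$ at $u=0$, so $v^*\le3\delta$. The realized loss equals $\eta$ in the periods assigned to the $g_i$, and is at least $-\delta$ in all others. The gap is therefore at least

$$\frac{\eta M}{m+(2s+1)M}-4\delta,$$

which exceeds $c\eta$ for small $\delta$. Division by $4$ changes only the constant.

For the second term, let $m\ge2$ and $\gamma:=\frac12\min\{1,\sqrt{(\log m)/n}\}$. Take $\Xi=\{-1,1\}$, $\ell(u;\xi)=\xi[u]_1$ and $\mathcal P=\{P\}$ with $E_P(\xi)=-\gamma$. Then $v^*=-\gamma$. Let $P_0$ be uniform on $\Xi$, and let $B$ be the event that a group has positive sum. By the Cauchy–Schwarz inequality,

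$$\frac1{16}\le P_0^{\otimes n}(B)^2\le P^{\otimes n}(B)\,\big(E_P((dP_0/dP)^2)\big)^n=\frac{P^{\otimes n}(B)}{(1-\gamma^2)^n}\le m\,P^{\otimes n}(B).$$

So the event $B_t$ that some group in the window of period $t$ has positive sum has probability at least $1-e^{-1/16}$.

On $B_t$, the objective of (1.3) is positive whenever $[u]_1>0$, while it vanishes at $u=0$. Hence $[u_t]_1\le0$ on $B_t$, and

$$E_{\mathbb P}(f_t(u_t)\mid\mathcal F_{t-1})=-\gamma[u_t]_1\ge v^*+\gamma I_{B_t}.$$

The martingale strong law and the ergodic theorem give $\liminf_TL_T\ge v^*+(1-e^{-1/16})\gamma$ almost surely. □

The gap never exceeds $2$, so Theorem 5.1 determines its worst-case order for all $m$ and $n$.

**Corollary 5.2.** *Let $s\ge2$ and $N\ge3$, and consider convex losses satisfying Assumption 1.1. The minimum over $mn\le N$ of the worst-case gap in Theorem 5.1 has order $(\log N/N)^{2/(s+5)}$. This order is attained by*

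$$m=\big\lceil(N/\log N)^{(s+1)/(s+5)}\big\rceil,\qquad n=\lfloor N/m\rfloor.$$

*Proof.* Put $m_0:=(N/\log N)^{(s+1)/(s+5)}\in(1,N]$. Then

$$m_0^{-2/(s+1)}=\sqrt{m_0(\log N)/N}=(\log N/N)^{2/(s+5)}.$$

For the stated choice, $m_0\le m\le N$ and $n\ge N/(4m_0)$, so Theorem 5.1(i) gives the upper bound. For the lower bound we use Theorem 5.1(ii). If $m\le m_0$, its first term is large enough. If $m>m_0$, then $(\log m)/n\ge m_0(\log m_0)/N\ge cm_0(\log N)/N$, so its second term is large enough. □

**Remark 5.3.** For fixed $m$, the worst-case gap does not vanish as $n\to\infty$. For $m=1$, which is the sample average approximation, it is bounded below by a constant. This supports the preference for $m>1$ in [4], and shows that $m$ should grow with the window. The lower bounds concern the scheme (1.3) only. Online gradient descent [16], for example, has vanishing average regret, and so its long-run average loss is at most $v^*$ quasi-surely.

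## 6 Conclusion

The optimal value of the rolling max-mean problem bounds the next period's loss, up to a margin $\epsilon$, in all but a fraction $O(\Lambda(\epsilon)/m)$ of the periods. This holds for bounded Lipschitz losses along every sample path. The order is best possible for the convex, weakly convex and general classes. For convex losses with $s\ge2$, it leads to a quasi-sure comparison with the DRO value and to an order-optimal split of the window. We have not optimized the dependence of the constants on $s$, and particular ambiguity sets may allow better rates than these worst-case ones.
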